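\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rek}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Largest Eigenvalues of Gaussian Disco Matrices]{The Largest Eigenvalues of Gaussian Disco Matrices: from Gumbel to Tracy--Widom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The disco construction of Blackwell et al.\ starts from an $N\times N$ palindromic symmetric Toeplitz (PST) matrix and doubles it $d$ times, each time placing a new Wigner matrix in the two off-diagonal blocks. As $d$ grows, the limiting spectral measure tends to the semi-circle. We ask how deep the construction must be before the largest eigenvalues also lose track of the PST matrix.

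For Gaussian PST entries, even $N$, and GOE blocks, we answer this for every relative growth of $N$ and $d$. After the average eigenvalue is subtracted, the largest eigenvalue has Gumbel fluctuations up to $2^d\approx 2\log N$ and Gaussian fluctuations from there to $2^d\approx\sqrt N$. Beyond that it behaves as the maximum of two independent GOE Tracy--Widom variables. We also find the limit law in both transition windows. In the last regime the second, fourth, sixth, \dots\ largest eigenvalues have GUE edge statistics, although the matrix is real.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{History}

The limiting spectral measure of a random matrix ensemble locates most of its eigenvalues, but need not locate the largest ones. In the Gaussian Orthogonal and Unitary Ensembles (GOE and GUE) the largest eigenvalue stays at the edge of the semi-circle, with Tracy--Widom fluctuations \cite{TW}. Structured ensembles can behave differently. Massey, Miller, and Sinsheimer \cite{MMS} showed that palindromic symmetric Toeplitz (PST) and symmetric circulant matrices have a Gaussian limiting spectral measure, and the largest eigenvalue of the latter has Gumbel fluctuations \cite{BS}.

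Blackwell et al.\ \cite{B1,B2} combined the two types of ensemble in the \emph{disco} matrix, which surrounds a PST matrix by $d$ layers of Wigner blocks. They proved that its limiting spectral measure is the free convolution of a Gaussian of variance $2^{-d}$ with a semi-circle of variance $1-2^{-d}$. These measures tend to the semi-circle as $d\to\infty$, yet each has unbounded support. This suggests our question: \emph{how many layers does it take to hide the PST matrix from the largest eigenvalues?}

The closest earlier results concern a single deformed Wigner matrix. A small-rank deformation creates outliers once it passes a threshold \cite{BBP,Pe}. Johansson \cite[Theorem 1.12]{Jo} and Lee and Schnelli \cite[Theorem 2.11]{LS} found a transition from Tracy--Widom to Gaussian fluctuations under a weak random diagonal deformation. Campbell et al.\ \cite{CLOAP} proved a Gumbel law for Gaussian Laplacian matrices, which is the analogue of our result at depth one. We find that the disco matrix passes through all of these behaviors as its depth grows.

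Two of its features are not covered by those works. First, its inner blocks are repeated many times, and we must control an unbounded number of layers to a precision finer than the Tracy--Widom scale. Second, its spectrum is the union of the spectra of $V+W$ and $V-W$ for one and the same GOE matrix $W$, so we need their joint law. For $V=0$ this is the joint law of the two spectral edges; see Bornemann \cite{Bo} for the GUE. Independence results for coupled matrices in the bulk appear in \cite{CES,Ko}. We obtain independence at the edge from a short convexity argument.

\subsection{New Results}

\begin{defi}
Let $K$ be a real symmetric $N\times N$ matrix, the \emph{core}, and let $\mathbf B=\{B_k\}$ with $B_k$ real symmetric of order $2^{k-1}N$. The discos of $K$ and $\mathbf B$ are
\[
\D_0(K,\mathbf B)=K,\qquad
\D_k(K,\mathbf B)=\begin{pmatrix}\D_{k-1}(K,\mathbf B)&B_k\\ B_k&\D_{k-1}(K,\mathbf B)\end{pmatrix}.
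\]
\end{defi}

\noindent\textbf{Assumption 1.} The integer $N\ge4$ is even, and $A=(b_{|i-j|})_{i,j\le N}$, where $b_j=b_{N-1-j}$ and $b_0,\dots,b_{N/2-1}$ are independent standard Gaussians. The $B_k$ are GOE matrices (variance $1$ off the diagonal and $2$ on it), independent of each other and of $A$. The pair $(N,d)$, with $d\ge1$, runs through a sequence along which $2^dN\to\infty$. Either parameter may stay bounded.
\smallskip

This is the Gaussian case of the ensemble in \cite{B2}, with the GOE convention for the diagonal. We list eigenvalues in decreasing order, write $\D_d=\D_d(A,\mathbf B)$, and set
\[
n=2^dN,\qquad m=n/2,\qquad \ep=2^{-d/2},\qquad
\Lambda_j=\frac{\lambda_j(\D_d)-b_0}{\sqrt n}.
\]
Here $b_0=\Tr(\D_d)/n$ is the average eigenvalue. The two transitions are governed by
\[
\tau=2^{d-1}+1-\frac{\beta^2}{2}\quad\text{and}\quad\rho=\Big(\frac{N}{4^{d-1}}\Big)^{1/6},
\]
where $\beta^2=2\log N-\log\log N-\log(16\pi)$. The positive root $\beta$ is used only when $N\to\infty$.

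Let $Z$ be a standard Gaussian. The centering constants come from
\[
g(\omega)=\mathrm{p.v.}\ \E\frac1{\omega-\ep Z},\qquad \psi(\omega)=\omega+(1-\ep^2)g(\omega),
\]
where p.v.\ denotes the principal value. For large $d$ we put $E_d=\min_{\omega\ge1/2}\psi(\omega)$; by \eqref{eq:Ed} below, $E_d=2+4^{-d}+O(8^{-d})$.

\begin{defi}
Let $\Gamma$ have the Gumbel distribution function $\exp(-e^{-x})$. Let $\alpha_1>\alpha_2>\cdots$ be the \emph{GOE edge process}, the limit of $p^{2/3}(\lambda_j(B)/\sqrt p-2)$ for GOE matrices $B$ of order $p\to\infty$. The GUE edge process is defined in the same way. The top points of these processes have the Tracy--Widom distribution functions $F_1$ and $F_2$. Let $\chi_1>\chi_2>\cdots$ be the union of two independent GOE edge processes, independent of $Z$.
\end{defi}

Every sequence $(N,d)$ as in Assumption 1 has a subsequence in one of the four cases of our main result.

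\begin{thm}\label{thm:main}
Under Assumption 1, the following limits hold in distribution.
\begin{itemize}
\item[(i)] If $\tau\to-\infty$, then
\[
\frac{\beta^3}{2\ep|\tau|}\big(\Lambda_1-\psi(\ep\beta)\big)\ \Rightarrow\ \Gamma.
\]
\item[(ii)] If $\tau\to\tau_0\in\mathbb R$, then
\[
4^d(\Lambda_1-2)\ \Rightarrow\ 1+\max(\Gamma-\tau_0,0)^2.
\]
\item[(iii)] If $\tau\to+\infty$ and $\rho\to\infty$, then
\[
2^{d-1}\sqrt N\,(\Lambda_1-E_d)\ \Rightarrow\ Z.
\]
\item[(iv)] If $\rho\to\rho_0\in[0,\infty)$, then for every fixed $k$,
\[
\big(m^{2/3}(\Lambda_j-E_d)\big)_{j\le k}\ \Rightarrow\ (\chi_j+\rho_0Z)_{j\le k}.
\]
\end{itemize}
\end{thm}

\begin{rek}
For fixed $d$, part (i) reads $\beta(\lambda_1(\D_d)/\sqrt N-\beta)\Rightarrow\Gamma+2^d-1$. Subtracting $b_0$ makes no difference in (i) and (ii). In (iii) and (iv) this common shift would mask the finer fluctuations, since there $\lambda_1(\D_d)-\sqrt nE_d-b_0\to0$ in probability.
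\end{rek}

\begin{cor}\label{cor:norm}
Under Assumption 1, put $t=\max\{1,\sqrt{2^{1-d}\log N}\}$. Then $\|\D_d\|/\sqrt n-(t+1/t)\to0$ in probability. In particular, $\|\D_d\|/\sqrt n\to2$ in probability if and only if $\liminf 2^d/\log N\ge2$.
\end{cor}

\begin{cor}\label{cor:gue}
Under Assumption 1, suppose $4^d/N\to\infty$. Then
\[
\mathbb P\big[m^{2/3}(\Lambda_1-2)\le x\big]\to F_1(x)^2,\qquad
\mathbb P\big[m^{2/3}(\Lambda_2-2)\le x\big]\to F_2(x).
\]
Moreover, $(m^{2/3}(\Lambda_{2j}-2))_{j\ge1}$ converges to the GUE edge process in finite-dimensional distributions.
\end{cor}

Thus about $\log_2\log N$ layers hide the PST matrix from the size of the largest eigenvalue, while about $\frac12\log_2N$ are needed to hide it from the fluctuations of $\Lambda_1$.

Parts (iii) and (iv) rest on a result for general cores. Let $\tr$ denote the normalized trace. For a real symmetric matrix $M$ and $s\ge0$, define
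\[
G_M(z)=\tr(z-M)^{-1},\qquad \Psi_s(M)=\inf_{\omega>\lambda_1(M)}\big\{\omega+sG_M(\omega)\big\}.
\]

\begin{thm}\label{thm:core}
Let $\mathbf B$ be as in Assumption 1, let $d\to\infty$, and fix $\delta>0$. Let $K$ be a sequence of deterministic cores with $\|K\|\le2$, $\lambda_1(K)\le1-\delta$, and $\tr K^2\to0$. Then for every fixed $k$,
\[
\Big(m^{2/3}\big[\lambda_j\big(\D_d(K,\mathbf B/\sqrt n)\big)-\Psi_{1-\ep^2}(K)\big]\Big)_{j\le k}\ \Rightarrow\ (\chi_j)_{j\le k}.
\]
\end{thm}

We collect our tools in \S\ref{sec:prelim}. We treat shallow discos in \S\ref{sec:shallow}, prove Theorem \ref{thm:core} in \S\ref{sec:core}, and complete the proof of Theorem \ref{thm:main} in \S\ref{sec:deep}. Appendix \ref{sec:pst} contains the estimates on the PST matrix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the PST core}

We use $O_P$ and $o_P$ for bounds in probability. An event holds \emph{with high probability} if its probability tends to $1$, and \emph{with overwhelming probability} if it fails with probability $O(n^{-D})$ for every $D$.

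By passing to subsequences, we may assume that $N$ is constant or tends to infinity, and that one of $2^d\le3\log N$ and $2^d>3\log N$ holds throughout. We will apply results about deterministic sequences conditionally to random sequences that satisfy the hypotheses in probability. This is justified by passing to almost surely convergent subsequences.

Given a core $K$, set
\[
H_k=\D_k(K,\mathbf B/\sqrt n),\qquad s_k=(2^k-1)\ep^2,\qquad V=H_{d-1},\qquad W=B_d/\sqrt n.
\]
Then $s_d=1-\ep^2$ and $s_{d-1}=s_d-1/2$. As in \cite{B2}, $H_k$ is orthogonally similar to
\begin{equation}\label{eq:split}
(H_{k-1}+B_k/\sqrt n)\oplus(H_{k-1}-B_k/\sqrt n).
\end{equation}

We have $g(\omega)=\ep^{-1}h(\omega/\ep)$, where $h$ is a rescaled Dawson integral:
\begin{equation}\label{eq:h}
h(x)=e^{-x^2/2}\int_0^xe^{y^2/2}\,dy=\frac1x+\frac1{x^3}+\frac3{x^5}+O(x^{-7})\qquad(x\ge1).
\end{equation}
The expansion may be differentiated termwise. For large $d$ it shows that $\psi$ is strictly convex on $[1/2,\infty)$, with $\psi(1)=2+2\ep^4+O(\ep^6)$, $\psi'(1)=-2\ep^2+O(\ep^4)$, and $\psi''(\omega)=2\omega^{-3}+O(\ep^2)$. Its minimizer $\omega_d$ therefore satisfies
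\begin{equation}\label{eq:Ed}
\omega_d=1+\ep^2+O(\ep^4),\qquad E_d=\psi(\omega_d)=2+\ep^4+O(\ep^6).
\end{equation}

The \emph{PST core} is $K=(A-b_0I)/\sqrt n$. For this core, $\Lambda_j=\lambda_j(H_d)$. Put
\[
\theta=\lambda_1(K),\quad \Gamma_N=\frac{\theta^2/\ep^2-\beta^2}2,\quad
\kappa=\frac{\ep^2}{\sqrt N},\quad Z_N=\frac1{\sqrt N}\sum_{j=1}^{N/2-1}(b_j^2-1).
\]
Then $Z_N=O_P(1)$, and $Z_N\Rightarrow Z$ if $N\to\infty$. The definitions give
\begin{equation}\label{eq:theta}
\theta^2=1+2\ep^2(1+\Gamma_N-\tau),\qquad \rho=2m^{2/3}\kappa.
\end{equation}

\begin{lem}\label{lem:pst}
Let $K$ be the PST core.
\begin{itemize}
\item[(a)] If $N\to\infty$, then $\Gamma_N\Rightarrow\Gamma$ and $\|K\|=(1+o_P(1))\ep\sqrt{2\log N}$. The Kolmogorov distance between the empirical spectral distribution of $K/\ep$ and the standard Gaussian is $O_P(N^{-1/2})$.
\item[(b)] The expected number of eigenvalues of $K$ above $x>0$ is at most $2+Ne^{-x^2/(2\ep^2)}$.
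\item[(c)] If $\ep^2\log N=O(1)$ and $F\in C^3(\mathbb R)$ satisfies $|F''(0)|+\|F'''\|_\infty=O(1)$, then
\[
\tr F(K)=\E F(\ep Z)+F''(0)\kappa Z_N+O_P\big(\ep\kappa+n^{-1}\log n\big).
\]
\end{itemize}
\end{lem}

The proof is in Appendix \ref{sec:pst}.

\subsection{The largest eigenvalue through free probability}

Let $H$ be a self-adjoint Gaussian matrix of order at most $n$. Put $X=H-\E H$ and $S(M)=\E[XMX]$. Let $\sigma^2=\|S(I)\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Bandeira, Cipolloni, Schr\"oder, and van Handel \cite[Corollary 2.3 and (1.6)]{BCSH} prove that, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:bcsh}
|\lambda_1(H)-\lambda_{\rm free}|\le C\sqrt{v\sigma}\,(\log n)^{3/4}+Cvt.
\end{equation}
Here $C$ is universal, and $\lambda_{\rm free}$ is given by Lehner's formula \cite{Le},
\[
\lambda_{\rm free}=\inf_{M>0}\lambda_1\big(\E H+M^{-1}+S(M)\big).
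\]
For a disco, this reduces to a problem in one variable.

\begin{lem}\label{lem:free}
Let $K$ be a deterministic core of order $p$, and let $r\ge1$ satisfy $2^rp\le n$. Let $H$ be the $r$-disco of $K$ with blocks $\sqrt{a_k/n}\,B_k$, where $a_k\in[0,1]$ and the $B_k$ are independent GOE matrices of order $2^{k-1}p$. Put $s=\sum_ka_k2^{k-1}p/n$. Then with probability at least $1-e^{-\log^2n}$,
\[
|\lambda_1(H)-\Psi_s(K)|\le Cp^{-1/4}\log n.
\]
\end{lem}

\begin{proof}
We have $\E H=I\otimes K$ and
\[
X=\sum_{k=1}^r\sqrt{a_k/n}\ I_{2^{r-k}}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes B_k.
\]
Distinct Gaussian variables occupy disjoint sets of entries, so $v^2\le2^{r+1}/n\le2/p$. A GOE matrix satisfies $\E[BYB]=\Tr(Y)I+Y^\top$. Hence, whenever $Y=Y^\top$,
\begin{equation}\label{eq:S}
S(I\otimes Y)=I\otimes\big(s\tr(Y)I+aY\big),\qquad a=\frac1n\sum_ka_k\le\frac1p.
\end{equation}
In particular $\sigma^2\le2$. By \eqref{eq:bcsh}, it suffices to prove $\Psi_s(K)\le\lambda_{\rm free}\le\Psi_s(K)+2p^{-1/2}$.

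For the upper bound, take $M=I\otimes(\omega-K)^{-1}$ with $\omega\ge\lambda_1(K)+p^{-1/2}$. This gives $\lambda_{\rm free}\le\omega+sG_K(\omega)+p^{-1/2}$. Since $G_K$ is decreasing, the restriction on $\omega$ raises the infimum by at most $p^{-1/2}$.

For the lower bound, suppose $I\otimes K+M^{-1}+S(M)\le\lambda I$. Let $\mathcal E$ be the Hilbert--Schmidt projection onto the algebra of functions of $I\otimes K$. It preserves positivity, and $\mathcal E(M^{-1})\ge\mathcal E(M)^{-1}$ by Jensen's inequality on each eigenspace of $I\otimes K$. The map $S$ is self-adjoint and preserves this algebra by \eqref{eq:S}, so it commutes with $\mathcal E$. Writing $\mathcal E(M)=I\otimes Y$ and $\omega=\lambda-s\tr Y$, we obtain $\omega-K\ge Y^{-1}>0$. Thus $Y\ge(\omega-K)^{-1}$, and $\lambda\ge\omega+sG_K(\omega)\ge\Psi_s(K)$.
\end{proof}

\subsection{Deformed GOE matrices}

In this subsection $V$ is any deterministic real symmetric matrix of order $m$, and $W=B_d/\sqrt n$. We need the following special case of the results of Alt, Erd\H os, Kr\"uger, and Schr\"oder \cite[Corollaries 2.7--2.9 and Theorem 2.11]{AEKS}.

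\begin{thm}[\cite{AEKS}]\label{thm:aeks}
For $\operatorname{Im}z>0$, let $M(z)$ be the unique solution with negative imaginary part of $M^{-1}=z-V-\E[WMW]$. Let $\varrho$ be the density with $\tr M(z)=\int\varrho(x)(z-x)^{-1}dx$, and let $E_*$ be the right endpoint of its support. Suppose that, for fixed $c,C>0$:
\begin{itemize}
\item $\|V\|\le C$, and $\|M(z)\|\le C$ when $|\operatorname{Re}z-E_*|\le c$ and $0<\operatorname{Im}z\le1$;
\item $\varrho(x)\sim\pi^{-1}\gamma^{3/2}\sqrt{E_*-x}$ as $x\uparrow E_*$, with $c\le\gamma\le C$.
\end{itemize}
Let $(\lambda_j,u_j)$ be the eigenvalues and unit eigenvectors of $V+W$, and fix $k$. Then $(\gamma m^{2/3}(\lambda_j-E_*))_{j\le k}\Rightarrow(\alpha_j)_{j\le k}$. For $j\le k$, the bounds $|\lambda_j-E_*|\le n^{-3/5}$ and $\langle y,u_j\rangle^2\le n^{-9/10}$ hold with overwhelming probability, uniformly in the deterministic unit vector $y$.
\end{thm}

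Part (b) of the next lemma will decouple $V+W$ from $V-W$. Its proof uses two known facts about Lipschitz functions of a standard Gaussian vector $\xi$. The first is the covariance identity
\begin{equation}\label{eq:cov}
\Cov(U_1(\xi),U_2(\xi))=\int_0^1\E\langle\nabla U_1(\xi),\nabla U_2(\xi_t)\rangle\,dt,
\end{equation}
where $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$ and $\xi'$ is an independent copy of $\xi$; see \cite{Ch} for its use with eigenvector overlaps. The second is Hu's inequality \cite{Hu}: if $U_1$ and $U_2$ are convex, then
\begin{equation}\label{eq:hu}
\Cov(U_1(\xi),U_2(\xi))\ge\langle\E\nabla U_1(\xi),\E\nabla U_2(\xi)\rangle.
\end{equation}
We dominate the covariance of arbitrary test functions by that of two sums, in the manner of Newman \cite{Ne}. Part (a) is a standard Gaussian comparison, as in \cite{DS}.

\begin{lem}\label{lem:gauss}
Let $\boldsymbol\lambda(W)$ be the vector of the $k$ largest eigenvalues of $V+W$, and let $P(W)$ be the projection onto the corresponding eigenvectors.
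\begin{itemize}
\item[(a)] $\E\lambda_1(V+W)\le\Psi_{1/2}(V)$.
\item[(b)] If $\phi_1,\phi_2\in C^1(\mathbb R^k)$ have first partial derivatives bounded by $1$, then
\[
\big|\Cov\big(\phi_1(\boldsymbol\lambda(W)),\phi_2(\boldsymbol\lambda(-W))\big)\big|\le\frac2n\Tr\big[(\E P(W))^2\big].
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) For unit vectors $u,u'$,
\[
\E(u^\top Wu-u'^\top Wu')^2=\tfrac4n(1-\langle u,u'\rangle^2)\le\tfrac4n|u-u'|^2.
\]
Let $\xi$ be a standard Gaussian vector in $\mathbb R^m$, and let $z>\lambda_1(V)$. The Sudakov--Fernique inequality and completion of the square give
\[
\E\lambda_1(V+W)\le\E\max_{|u|=1}\Big(u^\top Vu+\frac{2\langle\xi,u\rangle}{\sqrt n}\Big)
\le z+\frac{\E\,\xi^\top(z-V)^{-1}\xi}n=z+\frac{G_V(z)}2.
\]

(b) The matrix $W$ is $\sqrt{2/n}$ times a standard Gaussian vector for the inner product $\Tr(XY)$ on symmetric matrices. The eigenvalues of $V+W$ are Lipschitz in $W$ and almost surely simple, with gradients $u_iu_i^\top$. Define $W_t$ as in \eqref{eq:cov}, and let $u'_j$ be the eigenvectors of $V-W_t$. For our two test functions, the inner product in \eqref{eq:cov} has absolute value at most
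\[
\sum_{i,j\le k}\langle u_i,u'_j\rangle^2=\Tr[P(W)P(-W_t)].
\]
Let $U(W)$ be the sum of the $k$ largest eigenvalues of $V+W$, so that $\nabla U=P$. The covariance in the lemma is then bounded in absolute value by
\[
\frac2n\int_0^1\E\Tr[P(W)P(-W_t)]\,dt=-\Cov(U(W),U(-W)).
\]
By Ky Fan's maximum principle, both $U(W)$ and $U(-W)$ are convex in $W$. Their mean gradients are $\E P$ and $-\E P$. Now \eqref{eq:hu} gives the result.
\end{proof}

\section{Proofs}

\subsection{Shallow discos}\label{sec:shallow}

Let $K$ be the PST core and suppose $2^d\le3\log N$, so that $N\to\infty$. We claim that for $k\in\{d-1,d\}$ with $k\ge1$,
\begin{equation}\label{eq:shallow}
\lambda_1(H_k)=\inf_{\omega\ge\theta}\{\omega+s_kg(\omega)\}+O_P(N^{-1/5}).
\end{equation}
By Lemma \ref{lem:free}, it suffices to prove this with $\Psi_{s_k}(K)$ on the left.

Let $\ell=N^{-1/4}$ and $F_x(y)=\mathbf 1_{|x-y|\ge\ell}/(x-y)$. This function has total variation $4/\ell$, and $|\E F_x(Z)-h(x)|\le C\ell$. For $x\ge\theta/\ep+\ell$ we have $G_{K/\ep}(x)=\tr F_x(K/\ep)$. The Kolmogorov bound in Lemma \ref{lem:pst}(a) therefore gives
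\[
\sup_{\omega\ge\theta+\ep\ell}|G_K(\omega)-g(\omega)|=O_P(\ep^{-1}N^{-1/4}).
\]
Restricting either infimum to $\omega\ge\theta+\ep\ell$ changes it by $O(\ell/\ep)$, because $G_K$ is decreasing and $|g'|\le C\ep^{-2}$. This proves \eqref{eq:shallow}.

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and (ii)]
In both cases $2^d\le3\log N$ eventually. The claimed scale of fluctuation is at least $c/\log^2N$, so the error in \eqref{eq:shallow} is negligible.

(i) By \eqref{eq:h}, uniformly for $x\ge2^{d/2}$,
\[
x^2\psi'(\ep x)=x^2+(2^d-1)x^2h'(x)=x^2-2^d+O(1).
\]
Both $\beta^2-2^d$ and $\theta^2/\ep^2-2^d$ equal $2|\tau|+O_P(1)$. Hence, with high probability, $\psi$ is increasing on $[\theta,\infty)$ and its infimum there is $\psi(\theta)$. Between $\ep\beta$ and $\theta$ we have $\psi'=(1+o_P(1))\,2|\tau|/\beta^2$, while $\theta-\ep\beta=(\ep/\beta)(\Gamma_N+o_P(1))$. The mean value theorem gives (i).

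(ii) Here $d\to\infty$. By \eqref{eq:Ed} and \eqref{eq:theta}, $\theta-\omega_d=\ep^2(\Gamma_N-\tau)+O_P(\ep^4)$. Since $\psi''(\omega_d)\to2$,
\[
\inf_{\omega\ge\theta}\psi(\omega)=\psi(\max(\theta,\omega_d))
=2+\ep^4\big(1+\max(\Gamma_N-\tau,0)^2+o_P(1)\big).\qedhere
\]
\end{proof}

\subsection{Deep discos with a deterministic core}\label{sec:core}

Assume the hypotheses of Theorem \ref{thm:core}; we may take $\delta\le1/10$. Write
\[
f_K(\omega)=\omega+s_dG_K(\omega),\qquad f_V(z)=z+\tfrac12G_V(z).
\]
These functions are convex to the right of the respective spectra, with minima $\Psi_{s_d}(K)$ and $\Psi_{1/2}(V)$. Since $\tr K^2\to0$, we have $G_K(\omega)\to1/\omega$, along with all derivatives, uniformly for $\omega\ge1-3\delta/4$.

We first show that the inner $d-1$ layers act deterministically, up to an error $O_P(d/n)$. We follow the resolvent along a characteristic, as in \cite{HL,SW}. A block of order $p$ contributes noise of order $(pn)^{-1/2}$ to each summand of \eqref{eq:split}, which is too large for our purposes when $p$ is small. The two signs cancel this leading term.

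\begin{lem}\label{lem:flow}
Under the hypotheses of Theorem \ref{thm:core}, with $\delta\le1/10$:
\begin{itemize}
\item[(a)] With high probability, $\|V\|\le4$ and $\lambda_1(V)\le3/2-\delta/5$.
\item[(b)] For every deterministic sequence $\omega\in[1-\delta/2,2]$,
\[
f_V\big(\omega+s_{d-1}G_K(\omega)\big)=f_K(\omega)+O_P(d/n).
\]
\item[(c)] On a fixed complex disc about $3/2$, $f_V$ converges uniformly in probability to an analytic function $f$ with $f'(3/2)=0$ and $f''(3/2)=8$.
\item[(d)] $\Psi_{1/2}(V)=\Psi_{s_d}(K)+O_P(d/n)$.
\end{itemize}
\end{lem}

\begin{proof}
We switch on the layers one at a time. For $1\le k\le d-1$, let $p=2^{k-1}N$. Let $X_u$, $0\le u\le p/n$, be a symmetric matrix Brownian motion of order $p$, with variance $u/p$ off the diagonal and $2u/p$ on it, ending at $B_k/\sqrt n$. These motions are independent for different $k$. At time $s=s_{k-1}+u$, let $H(s)$ be the disco with diagonal blocks $H_{k-1}$ and off-diagonal blocks $X_u$. Its spectrum is the union of those of $H_{k-1}\pm X_u$. Its empirical spectral measure is continuous in $s\in[0,s_{d-1}]$, starting at that of $K$ and ending at that of $V$.

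\smallskip
(a) Let $k_0\ge0$ be least with $2^{k_0}N\ge\sqrt n$. The blocks in layers $k\le k_0$ have order below $\sqrt n$. With overwhelming probability, deleting them changes $H(s)$ by $O(dn^{-1/4})=o(1)$ in norm. What remains is either $I\otimes K$ or a disco whose core $I\otimes K$ has order at least $\sqrt n$. Put $\omega'=1-3\delta/4$. Since $\Psi_s$ increases with $s$, Lemma \ref{lem:free} shows that
\begin{equation}\label{eq:apriori}
\lambda_1(H(s))\le\Psi_s(K)+o(1)\le\omega'+s/\omega'+o(1)
\end{equation}
with overwhelming probability for each $s$, with bounds uniform in $s$.

For $s\le1/2$, the map $x\mapsto x+s/x$ has derivative at least $1/3$ on $[0.9,\infty)$. Thus $\lambda_1(V)\le3/2-\delta/4+o(1)$. The same argument gives $\lambda_1(-V)\le\Psi_{1/2}(-K)+o(1)\le7/2+o(1)$.

\smallskip
(b) Put $q=G_K(\omega)$ and $z_s=\omega+sq+i/n$. Define
\[
R_\pm=(z_s-H_{k-1}\mp X_u)^{-1},\qquad \Delta_s=\tfrac12(\tr R_++\tr R_-)-q.
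\]
By \eqref{eq:apriori}, $\operatorname{Re}z_s-\lambda_1(H(s))\ge\delta/15$ with overwhelming probability, and then $\|R_\pm\|\le C$. Since $\|R_\pm\|\le n$ always, the exceptional event contributes $O(n^{-D})$, for every $D$, to each moment below. We omit these contributions.

Because $R_\pm$ is symmetric, It\^o's formula gives
\[
\mathrm d\tr R_\pm=\pm\tr(R_\pm^2\,\mathrm dX)+\big[(\tr R_\pm-q)\tr R_\pm^2+p^{-1}\tr R_\pm^3\big]\mathrm du.
\]
Averaging over the two signs, we find
\begin{equation}\label{eq:ito}
\mathrm d\Delta=\tfrac12\tr\big((R_+^2-R_-^2)\,\mathrm dX\big)+\tfrac12(\tr R_+^2+\tr R_-^2)\Delta\,\mathrm du+J\,\mathrm du,
\end{equation}
where
\[
J=\tfrac14(\tr R_+-\tr R_-)(\tr R_+^2-\tr R_-^2)+\tfrac1{2p}(\tr R_+^3+\tr R_-^3).
\]

We have $R_+-R_-=2R_+X_uR_-$ and $\E\tr X_u^2\le2u$. Over any part of layer $k$, the martingale term in \eqref{eq:ito} therefore has second moment at most
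\[
\frac C{p^2}\int_0^{p/n}\E\tr|R_+^2-R_-^2|^2\,\mathrm du\le\frac C{p^2}\int_0^{p/n}u\,\mathrm du\le\frac C{n^2}.
\]
Given $H_{k-1}$, the difference $\tr R_+-\tr R_-$ is odd in $X_u$, so it has mean zero. Its gradient is $(R_+^2+R_-^2)/p$, and the Gaussian Poincar\'e inequality bounds its second moment by $Cu/p^2$. Hence $\|J\|_{L^2}\le C/p$, and the integral of $J$ over layer $k$ has $L^2$ norm at most $C/n$.

Since $|\Delta_0|\le C/n$, summing over the layers yields
\[
\|\Delta_s\|_{L^2}\le\frac{Cd}n+C\int_0^s\|\Delta_t\|_{L^2}\,\mathrm dt.
\]
Gr\"onwall's inequality gives $\Delta_{s_{d-1}}=O_P(d/n)$. Removing the imaginary part $i/n$ costs $O_P(1/n)$, so
\begin{equation}\label{eq:sub}
G_V\big(\omega+s_{d-1}G_K(\omega)\big)=G_K(\omega)+O_P(d/n).
\end{equation}
This is (b), since $s_{d-1}+1/2=s_d$.

\smallskip
(c) By (a), $G_V$ is uniformly bounded on $\operatorname{Re}z>3/2-\delta/6$ with high probability. By \eqref{eq:sub}, $G_V(\omega+1/(2\omega))\to1/\omega$ in probability for each $\omega\in[1,2]$. Vitali's theorem gives locally uniform convergence of $f_V$ to a function satisfying $f(\omega+1/(2\omega))=\omega+1/\omega$. Differentiating twice at $\omega=1$ gives the stated derivatives.

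\smallskip
(d) The minimizer $\omega_*$ of $f_K$ tends to $1$. Put $\ell=\sqrt{d/n}$, and let $z_0,z_\pm$ be the images of $\omega_*,\omega_*\pm\ell$ under $\omega\mapsto\omega+s_{d-1}G_K(\omega)$. Then $z_0\to3/2$ and $z_\pm-z_0\sim\pm\ell/2$. By (b), $f_V=\Psi_{s_d}(K)+O_P(\ell^2)$ at all three points. Convexity gives $f_V'(z_0)=O_P(\ell)$, and then (c) gives $\min f_V=f_V(z_0)+O_P(\ell^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
We condition on $V$ and check the hypotheses of Theorem \ref{thm:aeks}, using Lemma \ref{lem:flow}(a) and (c). Here $\E[WMW]=\frac12\tr(M)I+M^\top/n$.

Let $G_*$ be the Stieltjes transform of the semi-circle of variance $1/n$, so that $G_*(x)^{-1}=x-G_*(x)/n$. Then $\widetilde G(w)=\tr G_*(w-V)$ is the Stieltjes transform of the classical convolution $\widetilde\mu$ of that semi-circle with the spectral measure of $V$. Put $\widetilde f(w)=w+\frac12\widetilde G(w)$. Near $3/2$ we have $\widetilde f=f_V+O(1/n)$. Thus $\widetilde f$ has a critical point $w_*\to3/2$, with $\widetilde f''(w_*)\to8$.

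By Biane \cite{Bi}, the free convolution of $\widetilde\mu$ with the semi-circle of variance $1/2$ has Stieltjes transform $\widetilde G(w(z))$, where $w$ is analytic, $\widetilde f(w(z))=z$, and $\operatorname{Im}w(z)\ge\operatorname{Im}z$. Its right endpoint is
\[
E_*=\widetilde f(w_*)=\Psi_{1/2}(V)+O(1/n),
\]
and $w$ maps $(E_*,\infty)$ onto $(w_*,\infty)$. Substitution shows that $M(z)=G_*(w(z)-V)$ solves the equation in Theorem \ref{thm:aeks}. Inverting $\widetilde f$ near $w_*$ gives, on a fixed half-disc about $E_*$,
\[
w(z)=w_*+\sqrt{2(z-E_*)/\widetilde f''(w_*)}+O(|z-E_*|).
\]
On a small such half-disc, $w(z)$ stays a fixed distance from the spectrum of $V$. Together with $\operatorname{Im}w\ge\operatorname{Im}z$, this gives the required bound on $\|M(z)\|$. Also $\varrho(x)=\frac2\pi\operatorname{Im}w(x)$, so $\gamma^3=8/\widetilde f''(w_*)\to1$.

Theorem \ref{thm:aeks} now shows that each of the two vectors
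\[
\mathbf x_\pm=\big(m^{2/3}[\lambda_j(V\pm W)-\Psi_{1/2}(V)]\big)_{j\le k}
\]
converges to $(\alpha_j)_{j\le k}$, and that $\|\E[P(W)\mid V]\|\le Cn^{-9/10}$. For smooth compactly supported $\phi_1,\phi_2$, Lemma \ref{lem:gauss}(b) and $\Tr P=k$ give
\[
\big|\Cov\big(\phi_1(\mathbf x_+),\phi_2(\mathbf x_-)\mid V\big)\big|\le Cm^{4/3}n^{-1}n^{-9/10}\to0.
\]
The two limits are therefore independent. The theorem follows from \eqref{eq:split} and Lemma \ref{lem:flow}(d), as $d/n=o(m^{-2/3})$.
\end{proof}

The rigidity bound in Theorem \ref{thm:aeks}, with $\E\|W\|^2=O(1)$, also shows that with high probability
\begin{equation}\label{eq:mean}
\E[\lambda_1(V\pm W)\mid V]\ge\Psi_{1/2}(V)-2n^{-3/5}.
\end{equation}

\subsection{Deep discos with the PST core}\label{sec:deep}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii) and (iv)]
In both cases $\tau\to\infty$ and $d\to\infty$, and eventually $2^d\ge1.8\log N$. The PST core $K$ may have eigenvalues close to $1$, so we first truncate it.

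\smallskip
\emph{Step 1: the truncated core.} Let $K'=\min(K,0.95)$, defined by functional calculus, and let $r$ be the rank of $K-K'$. Let $H_d'$ and $V'$ be built from $K'$ with the same blocks. By Lemma \ref{lem:pst}, $K'$ satisfies the hypotheses of Theorem \ref{thm:core} in probability, with $\delta=0.05$.

If $2^d>3\log N$, then $\theta\le\sqrt{2/3}+o_P(1)$, so $r=0$ with high probability. Otherwise Lemma \ref{lem:pst}(b) gives $r=O_P(N^{1/5})$. In either case,
\begin{equation}\label{eq:rank}
r/N=o_P(\ep^2\kappa).
\end{equation}

Fix a smooth function $\eta$ equal to $1$ on $(-\infty,0.95]$ and to $0$ on $[0.97,\infty)$. Put $F_\omega(x)=\eta(x)/(\omega-x)$. At $\omega=\omega_d$,
\[
G_{K'}(\omega)=\tr F_\omega(K)+O(r/N),\qquad \E F_\omega(\ep Z)=g(\omega)+O(e^{-0.45\cdot2^d}),
\]
and the same estimates hold for the first $\omega$-derivatives. For the second estimate, note that the error is a Hilbert transform of $1-\eta$ times the density of $\ep Z$. This product and its first two derivatives are $O(e^{-0.45\cdot2^d})$ in $L^1$ and $L^\infty$. Since $2^d\ge1.8\log N$, we have $e^{-0.45\cdot2^d}\le N^{-1/2}e^{-0.15\cdot2^d}=o(\kappa)$.

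Apply Lemma \ref{lem:pst}(c) to $F_\omega$ and $\partial_\omega F_\omega$ at $\omega=\omega_d$. As $F_{\omega_d}''(0)\to2$ and $\psi'(\omega_d)=0$, we obtain
\begin{align*}
f_{K'}(\omega_d)&=E_d+2\kappa Z_N+o_P(\kappa)+O_P(n^{-1}\log n),\\
f'_{K'}(\omega_d)&=O_P(\kappa+n^{-1}\log n).
\end{align*}
The second derivative of $f_{K'}$ is bounded below near $1$ with high probability, so
\begin{equation}\label{eq:min}
\Psi_{s_d}(K')=f_{K'}(\omega_d)+O_P\big((\kappa+n^{-1}\log n)^2\big).
\end{equation}
We now apply Theorem \ref{thm:core} conditionally on $A$ and use $\rho=2m^{2/3}\kappa$. This gives
\begin{equation}\label{eq:final}
m^{2/3}\big(\lambda_j(H_d')-E_d\big)=\chi_j^{(n)}+\rho\,(Z_N+o_P(1))+o_P(1),
\end{equation}
where $(\chi^{(n)}_j)_{j\le k}$ converges to $(\chi_j)_{j\le k}$ and is asymptotically independent of $Z_N$.

If $\rho$ is bounded away from $0$, then $N\to\infty$ and $Z_N\Rightarrow Z$. When $2^d>3\log N$ we have $H_d=H_d'$ with high probability. Thus \eqref{eq:final} proves (iv), and proves (iii) in this range.

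\smallskip
\emph{Step 2: removing the truncation.} It remains to show that $\Lambda_1-\lambda_1(H_d')=o_P(\kappa)$ when $2^d\le3\log N$. In this range $n^{-3/5}=o(\kappa)$. Put
\[
z=\omega_d+s_{d-1}G_{K'}(\omega_d)=\omega_d+s_{d-1}g(\omega_d)+O_P(\kappa).
\]
Since $\tau\to\infty$, \eqref{eq:theta} shows that $\theta\le1$ with high probability. Then \eqref{eq:shallow} gives $\lambda_1(V)\le1+s_{d-1}g(1)+O_P(N^{-1/5})$. The function $\omega+s_{d-1}g(\omega)$ has derivative $1/2+o(1)$ on $[1,\omega_d]$. By \eqref{eq:Ed}, $z-\lambda_1(V)\ge\ep^2/3$ with high probability.

The matrix $V-V'=I\otimes(K-K')$ is positive semidefinite, and its rank is a fraction $r/N$ of its order. Interlacing and \eqref{eq:rank} give
\[
\Psi_{1/2}(V)\le f_V(z)\le f_{V'}(z)+\frac{3r}{2N\ep^2}=\Psi_{1/2}(V')+o_P(\kappa).
\]
The last equality also uses \eqref{eq:min} and Lemma \ref{lem:flow}(b) and (d) for $K'$.

The variables $\lambda_1(V\pm W)-\lambda_1(V'\pm W)$ are nonnegative. By Lemma \ref{lem:gauss}(a) for $V$ and \eqref{eq:mean} for $V'$, their conditional means given $V$ and $V'$ are $o_P(\kappa)$. Markov's inequality and \eqref{eq:split} complete the proof.
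\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:norm}]
Since $-\D_d$ has the law of $\D_d$ and $b_0/\sqrt n\to0$ in probability, it suffices to treat $\Lambda_1$. Pass to a subsequence in one of the cases of Theorem \ref{thm:main}. In cases (ii)--(iv), $t\to1$ and $\Lambda_1\to2$ in probability. In case (i), $\ep\beta=t+o(1)$, and \eqref{eq:h} gives
\[
\Lambda_1=\psi(\ep\beta)+o_P(1)=\ep\beta+(\ep\beta)^{-1}+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gue}]
Apply Theorem \ref{thm:main}(iv) with $\rho_0=0$. We may center at $2$, because $m^{2/3}(E_d-2)=O((N/4^d)^{2/3})\to0$. By definition, $\chi_1$ has distribution function $F_1^2$.

Forrester and Rains \cite{FR} proved that the even-indexed points in the union of independent GOE spectra of orders $p$ and $p+1$, with weight $e^{-x^2/2}$, form a GUE spectrum of order $p$, with weight $e^{-x^2}$. Rescale all three spectra by $x\mapsto\sqrt2\,p^{1/6}(x-\sqrt{2p})$ and let $p\to\infty$. This shows that $(\chi_{2j})_{j\ge1}$ is the GUE edge process.
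\end{proof}

\section{Future Work}

Our proofs use Gaussian entries, most directly in Lemma \ref{lem:gauss}, and we have not proved universality. We expect Theorem \ref{thm:main} to hold for identically distributed entries with mean $0$, variance $1$, and all moments finite, with one change. The sum $Z_N$ then has limiting variance $(\E b_1^4-1)/2$, which should become the variance of $Z$ in (iii) and (iv). For entries $\pm1$ this variance vanishes, so the Tracy--Widom regime should begin at a smaller depth.

A second question concerns the eigenvalues just below $\Lambda_1$ in case (i). Each eigenvalue of $A$ occurs $2^d$ times in $I\otimes A$, so the outliers should form tight clusters. It would be interesting to know how the layers split such a cluster.

\appendix

\section{The Spectrum of the PST Core}\label{sec:pst}

We prove Lemma \ref{lem:pst} by comparison with a circulant matrix, as in \cite{MMS}. Let $L=N-1$, and let $T$ be the upper left $L\times L$ minor of $A$. It is circulant, with eigenvalues $c_k=b_0+\nu_k$, where
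\[
\nu_k=2\sum_{j=1}^{N/2-1}b_j\cos(2\pi jk/L),\qquad k\in\mathbb Z/L\mathbb Z.
\]
The numbers $\nu_k/\sqrt n$ interlace the eigenvalues of $K$. We have $\nu_k=\nu_{-k}$ and $\E\nu_k\nu_l=L(\mathbf 1_{k=l}+\mathbf 1_{k=-l})-2$. Hence the variables
\[
\zeta_k=(\nu_k+\sqrt2\,b_0)/\sqrt L,\qquad 1\le k\le N/2-1,
\]
are independent standard Gaussians. Also $\nu_0=O_P(\sqrt N)$.

\begin{proof}[Proof of Lemma \ref{lem:pst}]
(a) The Kolmogorov bound follows from interlacing and the Dvoretzky--Kiefer--Wolfowitz inequality for the $\zeta_k$. For each fixed $y$, the Gaussian tail estimate gives $(N/2)\,\mathbb P[Z>\sqrt{\beta^2+2y}]\to e^{-y}$. Thus $((\max_k\zeta_k)^2-\beta^2)/2\Rightarrow\Gamma$. It now suffices to show that, with high probability,
\begin{equation}\label{eq:circ}
\lambda_1(T)\le\lambda_1(A)\le\lambda_1(T)+N^{2/5}.
\end{equation}
Indeed, this gives $\theta/\ep=\max_k\zeta_k+O_P(N^{-1/10})$, and the estimate for $\|K\|$ follows because $-K$ has the law of $K$.

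The first inequality in \eqref{eq:circ} is interlacing. For the second, note that the last row and column of $A$ repeat the first. Hence $A=YTY^\top$, where $Y$ is $I_L$ with the row $e_1^\top$ appended. The nonzero eigenvalues of $A$ are those of $TY^\top Y=T+Te_1e_1^\top$. Any eigenvalue $x>\max(0,\lambda_1(T))$ of $A$ therefore satisfies
\[
1=e_1^\top(x-T)^{-1}Te_1=\frac1L\sum_k\frac{c_k}{x-c_k}.
\]
Suppose $x\ge\lambda_1(T)+N^{2/5}$, and recall that $\lambda_1(T)=(1+o_P(1))\sqrt{2N\log N}$. Each term with $c_k\le\frac25\lambda_1(T)$ is at most $2/3$. By the Gaussian tail bound and Markov's inequality, with high probability there are at most $N^{0.85}$ other terms, each at most $2N^{0.1}\sqrt{\log N}$. The average is then at most $2/3+o(1)$, a contradiction.

\smallskip
(b) This follows from interlacing, since $\nu_k$ has variance at most $N$ for $k\ne0$.

\smallskip
(c) Write $F(x)=F(0)+F'(0)x+\frac12F''(0)x^2+Q(x)$, so that $Q(0)=0$ and $|Q'(x)|\le Cx^2$. We have $\tr K=0$. Each $b_j$ with $1\le j\le N/2-1$ occurs $2(N+1)$ times in $A$, and $b_0$ occurs twice off the diagonal. Therefore
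\[
\tr K^2=\ep^2+2\kappa Z_N+O_P(1/n).
\]
It remains to estimate $\tr Q(K)$. We have $\|K\|=O_P(\ep\sqrt{\log N})=O_P(1)$, by (a) if $N\to\infty$ and trivially if $N$ is constant. Put $\Sigma=N^{-1}\sum_kQ(\nu_k/\sqrt n)$. Interlacing gives
\[
|\tr Q(K)-\Sigma|\le C\|K\|^3/N=O_P(n^{-1}\log n).
\]
Since $\nu_k$ has variance $N-3$ for $k\ne0$, we get $\E\Sigma=\E Q(\ep Z)+O(\ep^3/N)$. The map $(b_1,\dots,b_{N/2-1})\mapsto(\nu_k)_k$ is $\sqrt{2L}$ times an isometry, so the Gaussian Poincar\'e inequality gives
\[
\operatorname{Var}\Sigma\le\frac{2L}{nN^2}\sum_k\E\,Q'(\nu_k/\sqrt n)^2\le\frac{C\ep^4}n=C(\ep\kappa)^2.
\]
Adding these estimates proves (c).
\end{proof}

\begin{thebibliography}{CLOAP}

\bibitem[AEKS]{AEKS} J. Alt, L. Erd\H os, T. Kr\"uger, and D. Schr\"oder, \emph{Correlated random matrices: band rigidity and edge universality}, Ann. Probab. \textbf{48} (2020). Numbering follows arXiv:1804.07744.

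\bibitem[BBP]{BBP} J. Baik, G. Ben Arous, and S. P\'ech\'e, \emph{Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices}, Ann. Probab. \textbf{33} (2005).

\bibitem[BCSH]{BCSH} A. S. Bandeira, G. Cipolloni, D. Schr\"oder, and R. van Handel, \emph{Matrix concentration inequalities and free probability II. Two-sided bounds and applications}, arXiv:2406.11453.

\bibitem[Bi]{Bi} P. Biane, \emph{On the free convolution with a semi-circular distribution}, Indiana Univ. Math. J. \textbf{46} (1997).

\bibitem[B+19]{B1} K. Blackwell, N. Borade, C. Devlin VI, N. Luntzlara, R. Ma, S. J. Miller, M. Wang, and W. Xu, \emph{Distribution of eigenvalues of random real symmetric block matrices}, arXiv:1908.03834.

\bibitem[B+21]{B2} K. Blackwell, N. Borade, A. Bose, C. Devlin VI, N. Luntzlara, R. Ma, S. J. Miller, S. S. Mukherjee, M. Wang, and W. Xu, \emph{Distribution of eigenvalues of matrix ensembles arising from Wigner and palindromic Toeplitz blocks}, arXiv:2102.05839.

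\bibitem[Bo]{Bo} F. Bornemann, \emph{Asymptotic independence of the extreme eigenvalues of Gaussian unitary ensemble}, J. Math. Phys. \textbf{51} (2010).

\bibitem[BS]{BS} W. Bryc and S. Sethuraman, \emph{A remark on the maximum eigenvalue for circulant matrices}, in High Dimensional Probability V, IMS Collections \textbf{5} (2009).

\bibitem[CLOAP]{CLOAP} A. Campbell, K. Luh, S. O'Rourke, S. Arenas-Velilla, and V. P\'erez-Abreu, \emph{Extreme eigenvalues of Laplacian random matrices with Gaussian entries}, arXiv:2211.17175.

\bibitem[Ch]{Ch} S. Chatterjee, \emph{Superconcentration and Related Topics}, Springer, 2014.

\bibitem[CES]{CES} G. Cipolloni, L. Erd\H os, and D. Schr\"oder, \emph{Quenched universality for deformed Wigner matrices}, Probab. Theory Related Fields \textbf{185} (2023).

\bibitem[DS]{DS} K. R. Davidson and S. J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces I, North-Holland, 2001.

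\bibitem[FR]{FR} P. J. Forrester and E. M. Rains, \emph{Interrelationships between orthogonal, unitary and symplectic matrix ensembles}, in Random Matrix Models and Their Applications, MSRI Publ. \textbf{40} (2001).

\bibitem[Hu]{Hu} Y. Hu, \emph{It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities}, J. Theoret. Probab. \textbf{10} (1997).

\bibitem[HL]{HL} J. Huang and B. Landon, \emph{Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials}, Probab. Theory Related Fields \textbf{175} (2019).

\bibitem[Jo]{Jo} K. Johansson, \emph{From Gumbel to Tracy--Widom}, Probab. Theory Related Fields \textbf{138} (2007); arXiv:math/0510181.

\bibitem[Ko]{Ko} O. Kolupaiev, \emph{Spectral independence of almost fully correlated random matrices}, arXiv:2503.21472.

\bibitem[LS]{LS} J. O. Lee and K. Schnelli, \emph{Edge universality for deformed Wigner matrices}, Rev. Math. Phys. \textbf{27} (2015); arXiv:1407.8015.

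\bibitem[Le]{Le} F. Lehner, \emph{Computing norms of free operators with matrix coefficients}, Amer. J. Math. \textbf{121} (1999).

\bibitem[MMS]{MMS} A. Massey, S. J. Miller, and J. Sinsheimer, \emph{Distribution of eigenvalues of real symmetric palindromic Toeplitz matrices and circulant matrices}, J. Theoret. Probab. \textbf{20} (2007).

\bibitem[Ne]{Ne} C. M. Newman, \emph{Normal fluctuations and the FKG inequalities}, Comm. Math. Phys. \textbf{74} (1980).

\bibitem[Pe]{Pe} S. P\'ech\'e, \emph{The largest eigenvalue of small rank perturbations of Hermitian random matrices}, Probab. Theory Related Fields \textbf{134} (2006).

\bibitem[SW]{SW} P. von Soosten and S. Warzel, \emph{Random characteristics for Wigner matrices}, Electron. Commun. Probab. \textbf{24} (2019).

\bibitem[TW]{TW} C. A. Tracy and H. Widom, \emph{On orthogonal and symplectic matrix ensembles}, Comm. Math. Phys. \textbf{177} (1996).

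\end{thebibliography}

\end{document}
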